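\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dme}{\mathbf{d}}
\newcommand{\cme}{\mathbf{c}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\add}{\mathrel{{+}{=}}}

\begin{document}
\sloppy

\title{Inapproximable Performance Measures of Semi-Markov Processes with Irrational Delay Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Br\'azdil, Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y, Ku\v{c}era, and \v{R}eh\'ak showed how to approximate the limit frequencies of locations in a deterministic timed automaton (DTA) that observes a semi-Markov process. They assume that the supports of the delay densities have rational endpoints. We show that this assumption cannot be dropped. Call a real number \emph{critical} if it is irrational, is not a Liouville number, and can be compared with rationals in nondeterministic linear space. Examples are $\pi$, $e$, and all irrational algebraic numbers. We prove that over every fixed strongly connected semi-Markov process with a critical endpoint, it is undecidable whether a frequency is almost surely $0$ or almost surely $1$. For independent delays uniform on $[0,\alpha]$ we also prove the converse: given access to $\alpha$, the frequencies can be approximated if and only if $\alpha$ is not critical.
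\end{abstract}

\section{Introduction}

A deterministic timed automaton (DTA) \cite{AD} can serve as a performance monitor for a stochastic system. It reads a run of the system, and the long-run frequencies of its locations record how often various timing requirements are met. These \emph{DTA measures} were introduced by Br\'azdil et al.~\cite{BKKKR}, who proved three facts about them over semi-Markov processes (SMPs). The frequencies exist almost surely. They take finitely many values. The values and their probabilities can be approximated to any precision, with explicit bounds on the speed of convergence.

In \cite{BKKKR}, each delay density lives on an interval and is bounded away from zero on its compact subintervals. The endpoints are integers, and the authors note that rational endpoints work equally well. This restriction looks like an artefact of the region construction. The observer still has integer constants, and one asks only for an approximation, so one might expect every computable endpoint to be acceptable.

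Consider a shuttle running at unit speed, in one direction, on a circular track of diameter one. It is repeatedly called to a uniformly random point of the track. Its travel times are independent and uniform on $[0,\pi]$. We write $\U_\alpha$ for the one-state SMP with delays uniform on $[0,\alpha]$, so the shuttle is $\U_\pi$. Let a DTA split the trips into groups of $q$ and enter an absorbing location once a group takes more than $p$ time units. The frequency of this location is almost surely $1$ if $p/q<\alpha$, and $0$ otherwise:
\begin{center}
\begin{tabular}{l ccc}
 & $\alpha=3.14$ & $\alpha=\pi$ & $\alpha=3.15$\\ \hline
$7$ trips exceed $22$ & $0$ & $0$ & $1$\\
$106$ trips exceed $333$ & $0$ & $1$ & $1$
\end{tabular}
\end{center}
Hence the endpoint cannot be rounded in advance. For these automata it is enough to compute more digits of $\pi$. We show that for general DTA over $\U_\pi$ no algorithm works at all.

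\emph{Our contribution} is to identify the numbers responsible for this. We call a real number \emph{critical} if it is irrational, is not a Liouville number, and can be compared with rationals in nondeterministic linear space (Definition~\ref{def:critical}). We prove the following.
\begin{enumerate}
\item[(1)] Fix any strongly connected SMP in which the support of some delay has a critical endpoint. Given a DTA and a location whose frequency is either almost surely $0$ or almost surely $1$, it is undecidable which case holds. A fixed number of clocks, depending on the SMP, suffices (Theorem~\ref{thm:lower}).
\item[(2)] Among algebraic endpoints, the assumption of \cite{BKKKR} is therefore optimal. Consider a strongly connected SMP with rational probabilities and uniform delays with algebraic endpoints. Its DTA measures are approximable if and only if all the endpoints are rational (Corollary~\ref{cor:alg}).
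\item[(3)] The class of critical numbers is exact for $\U_\alpha$. The DTA measures over $\U_\alpha$ are approximable with an oracle for $\alpha$ if and only if $\alpha$ is not critical (Theorem~\ref{thm:upper}).
\end{enumerate}
Thus the measures over $\U_\alpha$ cannot be approximated for $\alpha=\sqrt2$, $e$, or $\pi$. They can be approximated for $\alpha=\sum_{j\ge1}10^{-j!}$, and also for every computable $\alpha$ that is too hard to be compared with rationals in nondeterministic linear space.

\emph{Proof techniques.} The observer cannot mention $\alpha$ in a guard. All it can use is that no delay exceeds $\alpha$. This lets it maintain real ``accounts'' to which it can add $\alpha$ or an integer, and for which it can verify lower bounds. It can neither subtract $\alpha$ nor verify upper bounds. We store a register $y$ in two accounts $g+y$ and $g-y$, where the \emph{drift} $g$ absorbs the multiples of $\alpha$ that cannot be subtracted. The sign of $y$ can be read whenever $|g|<|y|$. To store more information, the observer must keep the drift smaller, which requires better approximations of $\alpha$, and computing these requires more storage. We resolve this circle by a controller that simulates a larger copy of itself on a finer scale.

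For the converse, we reduce approximation to finitely many questions of the form ``is $\alpha$ above the threshold at which a given location becomes reachable?''. Such a question is easy unless $\alpha$ is irrational and equals the threshold. We then show that every irrational threshold is critical.

\emph{Related work.} Approximation results are known for continuous-time Markov chains observed by DTA \cite{CHKM,Fu}, for single-ticking generalized semi-Markov processes \cite{BKKR}, and for abstract classes of stochastic transition systems \cite{BBBC}. It is also shown in \cite{BKKR} that frequencies may fail to exist in the presence of two fixed-delay events. The undecidability results for stochastic timed games in \cite{ABKMT} use a player who chooses delays.

The closest predecessors of (1) are the theorems of Puri \cite{Puri} and Miller \cite{Miller} that reachability is undecidable for timed automata with irrational constants; see also Doyen \cite{Doyen} for parametric automata with strict guards. There the constant may be used freely in guards. Here it is only a one-sided bound on single delays, and by (3) its irrationality is not sufficient for undecidability.

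Several of our tools are borrowed. Self-simulation comes from the work of G\'acs \cite{Gacs} and of Durand, Romashchenko, and Shen \cite{DRS}. Pairing a counter with its complement is a classical device for Petri nets \cite{Lipton}. Our Diophantine bound on thresholds resembles the bound of Bouyer, Markey, and Sankur \cite{BMS} for automata in which all guards are enlarged. Its proof combines digitization \cite{HMP}, sequential flows \cite{CFO,GMT}, and Boja\'nczyk's limitedness game \cite{Boj}.

\section{Preliminaries}

We write $\N$ for the set of positive integers. Turing machines are deterministic unless stated otherwise, and have a single one-way infinite tape over $\{0,1\}$. We say that a machine \emph{halts} if it halts on the all-zero tape.

\subsection{Semi-Markov processes}

An \emph{SMP} $\M$ consists of a Markov chain on a finite set $S$, an initial distribution, and a delay density for each transition of positive probability. We assume that each density vanishes outside an interval $[\ell,r]$ or $[\ell,\infty)$, its \emph{support}, and is positive in the interior. Here $0\le \ell<r$ are real numbers, called \emph{endpoints} of $\M$. A \emph{run} $s_0t_0s_1t_1\cdots$ is generated by sampling the chain and then drawing each $t_i$ independently from the density of $(s_i,s_{i+1})$. The SMP is \emph{strongly connected} if its chain is irreducible.

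\subsection{Deterministic timed automata}

A \emph{DTA} $\A$ over $S$ has finitely many locations, one of them initial, and finitely many clocks, initially zero. Each edge carries a letter of $S$, a guard, and a set of clocks to reset. A guard is a conjunction of constraints $x\bowtie c$, with $c$ a non-negative integer and ${\bowtie}\in\{<,\le,>,\ge\}$. For each location, letter, and clock valuation, exactly one edge is enabled. On a letter $s_i$ the automaton takes this edge, and on a delay $t_i$ all clocks grow by $t_i$.

Let $1^i_q$ indicate that $\A$ is in location $q$ after reading $s_i$. The \emph{discrete} and \emph{timed} frequencies of $q$ are
\[
\dme_q=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n 1^i_q,
\qquad
\cme_q=\limsup_{n\to\infty}\frac{\sum_{i=1}^n t_i1^i_q}{\sum_{i=1}^n t_i}.
\]
The DTA measures over $\M$ are \emph{approximable} if two conditions hold. First, for every DTA $\A$, almost all runs split into sets $\mathcal R_1,\dots,\mathcal R_k$ such that on $\mathcal R_j$ the tuple $(\dme_q)_q$ exists as a limit and equals a constant $D_j$. Second, some algorithm, given $\A$ and a rational $\varepsilon>0$, outputs $k$ and approximations within $\varepsilon$ of all $D_j$ and of the probabilities of all $\mathcal R_j$. The algorithm may depend on $\M$. This is the form of the result in \cite{BKKKR}.

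\subsection{Critical numbers}

\begin{definition}\label{def:critical}
A real number $\beta$ is \emph{critical} if
\begin{enumerate}
\item[(C1)] there is $\kappa\in\N$ with $|q\beta-p|\ge(2q)^{-\kappa}$ for all $p\in\Z$ and $q\in\N$;
\item[(C2)] the set $\{(p,q)\in\Z\times\N\mid \beta<p/q\}$, written in binary, is accepted by a nondeterministic Turing machine in linear space.
\end{enumerate}
\end{definition}

Condition (C1) says that $\beta$ is neither rational nor a Liouville number. Nondeterministic linear space is closed under complement \cite{Imm,Sze}, so (C2) also allows us to verify $p/q<\beta$. Critical numbers are computable, and they are closed under multiplication by non-zero rationals.

Under (C1), condition (C2) holds as soon as $n$ binary digits of $\beta$ can be computed in space $O(n)$. Bisection achieves this for algebraic numbers, and the usual series achieve it for $e$ and $\pi$. Condition (C1) holds for irrational algebraic numbers by Liouville's inequality, for $e$ by its continued fraction, and for $\pi$ by Mahler's theorem \cite{Mahler}. So all these numbers are critical.

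\section{Inapproximable DTA Measures}\label{sec:lower}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:lower}
Let $\M$ be a strongly connected SMP with a critical endpoint. From a Turing machine $T$ one can compute a DTA $\A_T$ with an absorbing location $\halt$ such that almost surely
\[
\dme_\halt=\cme_\halt=\begin{cases}1&\text{if $T$ halts,}\\0&\text{otherwise.}\end{cases}
\]
The number of clocks of $\A_T$ does not depend on $T$. In particular, the DTA measures over $\M$ are not approximable.
\end{theorem}

For critical $\alpha$, the probability that a DTA observing $\U_\alpha$ is in a given location after $i$ steps is computable. Hence the convergence bounds of \cite[Section~4]{BKKKR} have no computable counterpart for $\U_\alpha$. We also obtain a dichotomy.

\begin{corollary}\label{cor:alg}
Let $\M$ be a strongly connected SMP with rational probabilities, uniform delay densities, and algebraic endpoints. The DTA measures over $\M$ are approximable iff all endpoints are rational.
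\end{corollary}
\begin{proof}
Rational endpoints become integers after time is rescaled, and then the algorithm of \cite{BKKKR} applies. An irrational algebraic endpoint is critical.
\end{proof}

We prove Theorem~\ref{thm:lower} through two intermediate models, both defined over a fixed critical number $\beta$ of either sign. Section~\ref{sec:arith} describes a sequence of scales in $\Z\beta+\Z$. Section~\ref{sec:contr} introduces \emph{controllers}, which have exact registers but must keep a drift small, and shows that they can detect halting. This is the main step. Section~\ref{sec:acc} translates controllers into \emph{account graphs}, which never subtract $\beta$ and check only lower bounds. Section~\ref{sec:finish} implements account graphs by DTA.

\subsection{Levels and greedy walks}\label{sec:arith}

We represent $z=k\beta-p\in\Z\beta+\Z$ by the integers $k,p$, and call $h(z)=k$ its \emph{height}. For $n\in\N$, let $p_1/q_1<\beta<p_2/q_2$ be the nearest reduced fractions with denominators at most $2^n$. By the theory of Farey fractions \cite[Chapter~III]{HW}, they are characterized by
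\begin{equation}\label{eq:farey}
\frac{p_1}{q_1}<\beta<\frac{p_2}{q_2},\qquad p_2q_1-p_1q_2=1,\qquad 1\le q_1,q_2\le 2^n<q_1+q_2 .
\end{equation}
The \emph{units of level $n$} are $u_n=q_1\beta-p_1>0$ and $v_n=q_2\beta-p_2<0$. They form a basis of $\Z\beta+\Z$.

\begin{lemma}\label{lem:units}
There is an integer $\mu\ge2$ such that for all large $n$ and $z\in\{u_n,v_n\}$ we have $2^{n/\mu}\le h(z)\le2^n$ and $2^{-\mu n}\le|z|\le2^{-n/\mu}$.
\end{lemma}

For the rest of Section~\ref{sec:lower} we put
\[
\lambda=4\mu^2,\qquad n'=\lambda n,\qquad n''=\lambda^2n,\qquad w_n=2^{-n/\mu},\qquad Y_n=\sqrt{w_n}.
\]
The \emph{greedy walk of level $n$} starts at $0$. In each step it adds $v_n$ if its position is positive, and $u_n$ otherwise.

\begin{lemma}\label{lem:walk}
For all large $n$, the greedy walk of level $n$ stays in $(v_n,u_n]$. It visits each of $u_{n'}$ and $v_{n'}$ exactly once, after at least $2^{7n}$ and at most $2^{n'}$ steps. Until that visit, each step can be computed from the current position and the units of levels $n$ and $n'$ by a bounded number of arithmetic operations on $O(n)$-bit integers.
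\end{lemma}

Both lemmas are proved in Appendix~\ref{app:arith}.

\subsection{Controllers}\label{sec:contr}

A \emph{controller} of level $n$ acts on real \emph{registers} $y_1,\dots,y_m$ and real \emph{drifts} $g_1,\dots,g_m$, all initially zero. A \emph{command} has three parts, performed in this order:
\begin{enumerate}
\item an optional \emph{move}, which adds one of $\pm u_n,\pm v_n$ to one register;
\item a compulsory \emph{tick}, which adds the same number $u_{n'}$ or $v_{n'}$ to all drifts;
\item an optional \emph{query}, which either \emph{tests} an index $i$ (asks whether $y_i>0$) or \emph{clears} it (sets $g_i:=0$).
\end{enumerate}
Commands refer to the units by the letters $u$ and $v$.

The controller has finitely many states, one of them initial, and a successor function $\delta(s,a,c)$ with $a,c\in\{0,1\}$. Each state is labelled by \emph{accept}, \emph{stop}, or a command. In one \emph{step}, the controller passes from $s$ to $\delta(s,a,c)$ and obeys the label of the new state. The bit $c$ is chosen nondeterministically. The bit $a$ is $1$ iff the preceding step made a test with a positive answer. An \emph{execution} is a finite sequence of steps from the initial state; it cannot continue after \emph{accept} or \emph{stop}.

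\begin{definition}
An execution of a controller of level $n$ is \emph{safe} if
\begin{enumerate}
\item[(S1)] $|y_i|\le Y_n$ and $|g_i|\le Y_{n'}$ for all $i$ after every step;
\item[(S2)] $|g_i|<|y_i|$ whenever $i$ is tested;
\item[(S3)] $y_i=0$ whenever $i$ is cleared.
\end{enumerate}
\end{definition}

The drifts do not influence an execution. They only determine whether it is safe.

\begin{proposition}\label{prop:contr}
There are $m\in\N$ and an algorithm which, given a Turing machine $T$, computes a level $n$ and a controller of level $n$ with $m$ registers such that all its executions are safe, and some execution accepts iff $T$ halts. The bounds of Lemma~\ref{lem:units} hold at all levels from $n$ on.
\end{proposition}

\subsubsection*{The construction}

We define a controller $\K(n,m,\Pi,T)$ of level $n$ for every large multiple $n$ of $\lambda$, every $m\le n$, and all Turing machines $\Pi,T$ with descriptions of length at most $n$. Its states are self-delimiting binary strings that begin with their label and contain the four parameters. The initial state is a fixed linear-length encoding of $(1^n,1^m,\Pi,T)$. The controller works in two phases.

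\emph{Preparation.} If $T$ halts within $n$ moves, the first step accepts. Otherwise the controller runs a fixed nondeterministic machine that guesses the units of levels $n,n',n''$ and verifies \eqref{eq:farey} for them. By (C2), this needs space $O(n)$. The configuration of the machine is kept in the state, one move is simulated per step, and the bits $c$ resolve its choices. If the machine rejects, the controller stops. Each step of this phase leaves the registers unchanged, ticks $u_{n'}$, and clears one index, in cyclic order. The phase is padded to at least $m$ steps.

\emph{Simulation.} The controller now maintains a tape of $m$ blocks, each of $n/\lambda$ bits. We read block $i$ as an integer $0\le d_i<2^{n/\lambda}$. One block is \emph{open} and is kept in the state. Any other block $i$ is stored by having added $2d_iu_n$ to $y_i$. At first the tape is zero and block $1$ is open.

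To open block $j$ in place of block $i$, the controller first adds $u_n$ to $y_i$ in each of $2d_i$ steps. Then it repeats the following: subtract $u_n$ from $y_j$ and test $j$; if the answer is positive, subtract $u_n$ once more. At the first negative answer it adds $u_n$ to $y_j$ and takes the number of positive answers as $d_j$. If the block is read correctly, all this takes at most $4\cdot2^{n/\lambda}$ steps.

The phase is divided into \emph{rounds}. The ticks of each round are the successive increments of the greedy walk of level $n'$, started afresh from $0$. While issuing these ticks, the controller does the following.
\begin{enumerate}
\item[(R1)] In the first round only, it writes the initial state of $\K(n',m,\Pi,T)$ on the tape, after two reserved cells.
\item[(R2)] It writes the bits $a,c$ received in the first step of the round into the reserved cells, and simulates $\Pi$ on the tape until $\Pi$ halts. It then reads the label that follows the reserved cells. If this is \emph{accept} or \emph{stop}, it does the same. Otherwise the label is a command $C$, understood at level $n'$.
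\item[(R3)] If $C$ has a query on $j$, it opens block $j$, unless that block is open already.
\item[(R4)] If $C$ adds $\pm z$ to register $i$, where $z\in\{u_{n'},v_{n'}\}$, it follows the greedy walk of level $n$ from $0$ to $z$ and adds each increment, with the sign $\pm$, to $y_i$.
\item[(R5)] It keeps ticking until the ticks of the round sum to the tick of $C$, which is $u_{n''}$ or $v_{n''}$. The step in which this happens ends the round and performs the query of $C$, if there is one.
\end{enumerate}
The controller stops if the head leaves the tape, a label is malformed, a block value exceeds its range, or (R1)--(R4) have used $2^{2n'}$ steps.

Besides the parameters, a state holds the configuration of the preparation machine, six units, two positions of greedy walks, the open block, the control state and head position of $\Pi$, a command, and a bounded number of counters. This is $O(n)$ bits, with a constant that depends only on $\beta$. The successor is obtained by a bounded number of arithmetic operations, string operations, and table look-ups, or, in the first step, by running $T$ for $n$ moves.

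Hence there are a single Turing machine $U$ and an integer $c_U$, both depending only on $\beta$, with the following property. For all admissible parameters and every state $s$ of $\K(n,m,\Pi,T)$, the machine $U$ transforms the tape $a\,c\,s\,00\cdots$ into $a\,c\,\delta(s,a,c)\,00\cdots$, using at most $c_Un$ cells and time polynomial in $n$. Since $m$ and $\Pi$ are merely input data for $U$, we may now choose
\[
\Pi=U,\qquad m=c_U\lambda^2,\qquad \K_n=\K(n,m,U,T).
\]
The tape of $\K_n$ has $mn/\lambda=c_Un'$ cells, which is enough to run $U$ on the states of $\K_{n'}$.

Since $Y_{n'}=2^{-2\mu n}$ and $1/\lambda\le1/(8\mu)$, all large $n$ satisfy
\begin{gather}
Y_{n'}<u_n/2,\label{eq:margin}\\
Y_{n'}+(2\cdot2^{n/\lambda}+1)\,w_n\le Y_n,\label{eq:reg}\\
Y_{n''}+(m+1)\,w_{n'}\le Y_{n'}.\label{eq:drift}
\end{gather}
Further, if blocks are read correctly, then (R1)--(R4) take at most $n^{O(1)}2^{n/\lambda}+2^{n'}$ steps, which is less than $2^{2n'}$ for large $n$. By Lemma~\ref{lem:walk}, the ticks need at least $2^{7n'}$ steps to reach their target, so (R5) begins in time.

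Here ``large'' depends only on $\beta$, provided $|T|\le n$. So from $T$ we can compute a multiple $n_0\ge\max\{m,|U|,|T|\}$ of $\lambda$ from which on all these estimates and both lemmas hold. The required controller is $\K_{n_0}$.

\subsubsection*{Proof of Proposition~\ref{prop:contr}}

We show by induction on $N$, simultaneously for all $n\in\{n_0,\lambda n_0,\lambda^2n_0,\dots\}$, that every execution of $\K_n$ with at most $N$ steps is safe and satisfies the following invariant.

\begin{quote}
After the preparation and $r\ge0$ complete rounds, the tape holds the state of $\K_{n'}$ after an execution of $r$ steps. The choice bits of this execution are the bits $c$ written in (R2). Both controllers are about to receive the same bit $a$. If $\bar y_i,\bar g_i$ are the registers and drifts of the simulated execution, then
\[
y_i=\begin{cases}\bar y_i&\text{if block $i$ is open,}\\ \bar y_i+2d_iu_n&\text{otherwise,}\end{cases}
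\qquad g_i=\bar g_i+\gamma_i .
\]
Here $|\gamma_i|\le mw_{n'}$, and $\gamma_i=0$ once the simulated execution has cleared $i$.
\end{quote}

During the preparation there are no tests, and we have $y_i=0$ and $0\le g_i\le mu_{n'}$. So this phase is safe by \eqref{eq:drift}. It establishes the invariant for $r=0$, except for the tape contents, which (R1) supplies.

Suppose that round $r+1$ begins within the first $N$ steps. Then $r+1<N$, so by induction the simulated execution is safe, even when extended by one step. In particular $|\bar y_i|\le Y_{n'}$ and $|\bar g_i|\le Y_{n''}$ at the start of the round.

Consider a test made while block $j$ is being opened, after $k$ positive answers. All such tests precede (R4), so
\[
y_j=\bar y_j+\bigl(2(d_j-k)-1\bigr)u_n .
\]
By \eqref{eq:margin}, the answer is positive iff $k<d_j$, and $|y_j|>u_n/2>Y_{n'}$. Hence the block is read correctly, and $y_j=\bar y_j$ afterwards. It follows that (R2) computes the next state of $\K_{n'}$ and that none of the error conditions arises.

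Up to the final query of the round, each $g_i$ differs from its value at the start of the round by a position of the greedy walk of level $n'$. Thus $|g_i|\le Y_{n'}$ by Lemma~\ref{lem:walk} and \eqref{eq:drift}. This also gives (S2) for the tests just considered. Each $y_i$ differs from the initial $\bar y_i$ by at most $2\cdot2^{n/\lambda}u_n$ due to its block, and by at most $w_n$ due to (R4). Thus $|y_i|\le Y_n$ by \eqref{eq:reg}.

If the round is completed, then (R4) has carried out the move of $C$, and the ticks have added up to the tick of $C$. So the equations of the invariant hold for the updated $\bar y_i,\bar g_i$ just before the query. Suppose there is a query on $j$. Block $j$ is open, so $y_j=\bar y_j$.
\begin{itemize}
\item If $j$ is cleared, then $y_j=\bar y_j=0$ by safety of the simulated execution. Both $g_j$ and $\bar g_j$ become zero.
\item If $j$ is tested, then $\K_{n'}$ has finished its preparation and so has cleared $j$. Hence $g_j=\bar g_j$. Condition (S2) is inherited, and both controllers get the same answer.
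\end{itemize}
This completes the induction.

If an execution of $\K_n$ accepts, then either $T$ halts within $n$ moves, or $\K_{n'}$ has a strictly shorter accepting execution. By induction on the length, $T$ halts. Conversely, suppose that $T$ halts within $\lambda^jn_0$ moves. Then $\K_{\lambda^jn_0}$ accepts in its first step. Any accepting execution of $\K_{n'}$ yields one of $\K_n$, which guesses the units correctly and then supplies the same choice bits. So $\K_{n_0}$ accepts. \qed

\subsection{Account graphs}\label{sec:acc}

An \emph{account graph} is a finite directed graph of out-degree at most two, with an initial vertex and a set of accepting vertices. It acts on real \emph{accounts} $b_1,\dots,b_K$, initially zero. Each edge carries one instruction of the form
\[
b_i\add\beta,\qquad b_i\add c\ \ (c\in\{-1,0,1\}),\qquad b_i:=0,\qquad b_i>0\,?
\]
A path from the initial vertex is \emph{valid} if all its checks $b_i>0$ succeed. It is \emph{accepting} if it ends in an accepting vertex.

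\begin{lemma}\label{lem:acc}
From $T$ one can compute an account graph with $K=2m$ accounts and an integer $R$ such that a valid accepting path exists iff $T$ halts, and the accounts stay in $[-R,R]$ along every valid path.
\end{lemma}
\begin{proof}
Take the controller of Proposition~\ref{prop:contr}. We use accounts $b_i^+$ and $b_i^-$ to hold $g_i+y_i$ and $g_i-y_i$. The move and the tick of a command change each of them by $z'$ or $z'\pm z$, where $z$ is a unit of level $n$ and $z'$ is a unit of level $n'$. Since $h(z')\ge2^{n'/\mu}\ge2^n\ge h(z)$, this change has non-negative height. So it can be written as a sequence of instructions.

The graph follows the states of the controller and remembers the bit $a$. It branches on the bit $c$ by two edges that add $0$. Clearing $i$ sets both $b_i^+$ and $b_i^-$ to zero, which is correct by (S3). Testing $i$ is a branch between the check $b_i^+>0$, which gives the positive answer, and the check $b_i^->0$, which gives the negative one. By (S2), exactly one check succeeds, and it gives the true answer.

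By induction, valid paths are precisely the prefixes of the translations of executions. By (S1), the accounts lie in $[-2,2]$ between commands. So $R$ can be computed from the length of the longest translation of a command.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:lower}}\label{sec:finish}

Let $\xi$ be a critical endpoint, belonging to a transition $(s,s')$. Put $\sigma=1$ if it is a right endpoint and $\sigma=-1$ if it is a left one. Let $\beta=\sigma\xi$. A delay $t$ of this transition almost surely satisfies
\begin{equation}\label{eq:onesided}
\sigma t\le\beta .
\end{equation}
Take the account graph and the bound $R$ of Lemma~\ref{lem:acc} for this $\beta$.

\subsubsection*{Slots and frames}

Fix a cycle of $\M$ from $s$ to $s$ that begins with $(s,s')$. A \emph{slot} consists of $H$ traversals of the cycle. Call a delay \emph{interior} if it lies in the interior of its support. We choose integers $H$ and $L$ with the following property: for every interior first delay $t$ with $|t-\xi|\le1$, the other delays of a slot can be given interior values so that the slot has any prescribed duration in $[L-2R-2,\,L+2R+2]$. Such integers exist because the sums of the other delays fill an interval whose length grows at least linearly with $H$. They can be computed from $R$ using fixed rational subintervals of the supports.

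A \emph{frame} consists of $K+2$ slots, numbered $0,\dots,K+1$. Put $F=(K+2)L$. The automaton $\A_T$ makes repeated \emph{attempts}. An attempt starts at a visit to $s$ and reads frames $0,1,2,\dots$. It is abandoned as soon as the run leaves the cycle or one of the conditions below fails. The next attempt starts at the next visit to $s$.

Let $\tau_{j,i}$ be the time from the start of the attempt to the start of slot $i$ of frame $j$, and let $t_{j,i}$ be the first delay of that slot. Define
\[
\varphi_{j,i}=\sigma(\tau_{j,i}-jF-iL),\qquad \hat b_{j,i}=\varphi_{j,i}-\varphi_{j,0}.
\]
The number $\hat b_{j,i}$ will be a lower bound on account $i$ after $j$ edges.

\subsubsection*{The automaton}

For $0\le i\le K$, a clock $x_i$ is reset at the start of slot $i$. For $1\le i\le K$, a clock $\tilde x_i$ is reset after the first delay of slot $i$. So there are $2K+1$ clocks. At the start of slot $i$ of frame $j$, before any reset, we have
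\begin{align*}
\sigma(x_0-iL)&=\hat b_{j,i} &&(1\le i\le K+1),\\
\sigma(x_i-F)&=\varphi_{j,i}-\varphi_{j-1,i} &&(0\le i\le K,\ j\ge1),\\
\sigma(\tilde x_i-F)&=\varphi_{j,i}-\varphi_{j-1,i}-\sigma t_{j-1,i} &&(1\le i\le K,\ j\ge1).
\end{align*}
Hence all the following conditions are guards with integer constants.

In frame $0$, the automaton requires $\hat b_{0,i}<0$ for $1\le i\le K$. In frame $j\ge1$, it executes one edge of the account graph. It requires $\varphi_{j,0}>\varphi_{j-1,0}$, and for each $1\le i\le K$ it requires the condition in this table:
\begin{center}
\begin{tabular}{ll}
instruction & condition\\ \hline
$b_i\add\beta$ & $\varphi_{j,i}<\varphi_{j-1,i}+\sigma t_{j-1,i}$\\
$b_i\add c$ & $\varphi_{j,i}<\varphi_{j-1,i}+c$\\
$b_i:=0$ & $\hat b_{j,i}<0$\\
$b_i>0\,?$ & $\varphi_{j,i}<\varphi_{j-1,i}$ and $\hat b_{j,i}>0$\\
on another account & $\varphi_{j,i}<\varphi_{j-1,i}$
\end{tabular}
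\end{center}
At the start of slot $K+1$ of each frame $j\ge0$, the automaton inspects the vertex reached so far. If it is accepting, the automaton enters $\halt$. If it has no outgoing edge, the attempt is abandoned. Otherwise the automaton selects the edge for the next frame, deciding between two edges by whether $\hat b_{j,K+1}>0$.

The position in the frame and the current vertex and edge are stored in the location. The complement of a guard is a finite disjoint union of guards, so this describes a DTA.

\subsubsection*{Correctness}

Suppose that an attempt reaches $\halt$. Let $b_{j,i}$ be the value of account $i$ after the first $j$ selected edges. We claim that $\hat b_{j,i}\le b_{j,i}$ almost surely. For $j=0$, and after an instruction $b_i:=0$, this is required directly. In all other cases it follows by induction from the table, from $\varphi_{j,0}>\varphi_{j-1,0}$, and from \eqref{eq:onesided}. So every check on the selected path succeeds, and $T$ halts. Consequently, if $T$ does not halt, then $\halt$ is almost surely never entered.

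Now suppose that $T$ halts. Take a shortest valid accepting path, with account values $b_{j,i}$. For a small $\eta>0$, prescribe
\[
\varphi_{j,0}=j\eta,\qquad \varphi_{j,i}=b_{j,i}-2(j+1)\eta\quad(1\le i\le K),\qquad \sigma t_{j,i}=\beta-\eta ,
\]
where the last equation applies to all slots. Let $\varphi_{j,K+1}=\pm1$ select the next edge of the path.

For small $\eta$, all conditions hold with strict inequalities. Indeed, $\varphi_{j,i}$ changes by $2\eta$ less than the account does, and $\hat b_{j,i}=b_{j,i}-(3j+2)\eta$. Also $|\varphi_{j,i}|\le R+1$ for all slots, so the prescribed slot durations are within $2R+2$ of $L$. They are therefore realized by interior delays. All nearby delays also lead to $\halt$, so an attempt succeeds with positive probability.

Every attempt ends almost surely. Indeed, with a fixed positive probability and independently of the past, a frame follows the cycle and has a duration $D$ with $\sigma(D-F)<0$. This violates the first condition of the next frame. Since $\M$ is strongly connected, $s$ is visited infinitely often. Within an attempt, every clock is reset before it is read. By the strong Markov property, each new attempt thus succeeds with the same positive probability, regardless of the earlier ones. So $\halt$ is entered almost surely. Since the total time diverges almost surely, $\dme_\halt=\cme_\halt=1$. \qed

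\section{Approximating DTA Measures for Non-Critical Bounds}\label{sec:upper}

An \emph{oracle for $\alpha$} compares $\alpha$ with any given rational. For computable $\alpha$ it is not needed.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$. The DTA measures over $\U_\alpha$ are approximable with an oracle for $\alpha$ iff $\alpha$ is not critical.
\end{theorem}

Since critical numbers are computable, one direction follows from Theorem~\ref{thm:lower}. For the other, we first decide which events have positive probability. We then use a finite Markov chain in place of the region graph of \cite{BKKKR}.

\subsection{Thresholds}

A \emph{timed graph} is a possibly nondeterministic timed automaton without letters, with rational constants and a set of final locations. Let $w$ be a path of $J\ge1$ edges from the initial location to a final one, where each edge is preceded by a delay. Let $Z_w\subseteq\R_{>0}^J$ be the set of delay vectors that satisfy the guards of $w$ with all inequalities made strict. The \emph{threshold} of the timed graph is
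\[
\theta=\inf\,\{\max_jt_j\mid t\in Z_w\text{ for some }w\}\ \in[0,\infty].
\]
Each $Z_w$ is open, and making the guards strict changes only a null set of delay vectors. So the delays of $\U_\alpha$ allow some such path with positive probability iff $\theta<\alpha$.

For rational $r$, it is decidable whether $\theta<r$. Make the guards strict, add a clock that confines each delay to $(0,r)$, and decide reachability in the region graph \cite{AD}.

\begin{proposition}\label{prop:thr}
Every finite threshold is rational or critical.
\end{proposition}

The proof is in Appendix~\ref{app:thr}.

\begin{corollary}\label{cor:pos}
Let $\alpha>0$ be non-critical. With an oracle for $\alpha$, one can decide whether the threshold $\theta$ of a given timed graph satisfies $\theta<\alpha$.
\end{corollary}
\begin{proof}
The rational case was treated above. Otherwise $\theta\ne\alpha$ by Proposition~\ref{prop:thr}. Search for a rational $r$ with $\theta<r<\alpha$ or $\alpha<r\le\theta$. Both conditions are decidable, and the search terminates.
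\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:upper}}

Let $\A$ be a DTA with largest constant $B$. Its first edge is taken at time zero and is fixed. After that, a \emph{step} is a delay followed by an edge.

Compute $n\in\N$ and a rational open interval $I\subseteq(0,\alpha)$ such that $n\cdot\inf I>B$ and none of the intervals $I,2I,\dots,2nI$ contains an integer. To do so, first fix an interval bounded away from zero, then choose $n$, and then shrink the interval.

Split the steps into consecutive \emph{blocks} of $2n$ steps. A block is \emph{good} if all its delays lie in $I$. Blocks are good independently, each with probability $\rho=(|I|/\alpha)^{2n}$. The \emph{type} of a good block records the location after its first $n$ steps and, for each clock, the last of these steps that resets it, if any. There are finitely many types.

The type determines the edges taken in the second half of the block. Indeed, a clock that has not yet been reset in the block exceeds $B$ there. Any other clock is the sum of a known number $j\le 2n$ of delays. It thus lies in $jI$, which fixes its comparison with every integer. At the end of the block, each clock either exceeds $B$ or is a sum of delays from the second half, and the type specifies this sum.

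An \emph{excursion} runs from the end of one good block to the end of the next. Condition on the run up to the middle of a block and on this block being good. This fixes its type $\chi$ and all locations visited up to its end. The remaining $n$ delays of the block are independent and uniform on $I$, and the later delays are unaffected by the conditioning. So the joint distribution of the next type and of the locations visited in the next excursion depends only on $\chi$.

It follows that the successive types form a finite Markov chain. Let $P$ be its transition matrix, and let $r_q(\chi)$ be the expected number of visits to $q$ in an excursion from $\chi$. An excursion has expected length $2n/\rho$.

Let $\mathcal R_j$ be the event that this chain enters its $j$-th bottom strongly connected component, and let $\pi_j$ be the stationary distribution of that component. The excursions from successive occurrences of one type are independent and identically distributed. By the strong law of large numbers, almost surely on $\mathcal R_j$ the limit defining $\dme_q$ exists and equals
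\begin{equation}\label{eq:value}
D_{j,q}=\frac{\rho}{2n}\sum_\chi\pi_j(\chi)\,r_q(\chi).
\end{equation}
So far $\alpha$ was arbitrary.

The entries of $P$, the distribution of the first type, and the numbers $r_q(\chi)$ are computable with the oracle. To see this, ignore the runs with no good block among the next $N$ blocks. The error is at most $2n(N+1/\rho)(1-\rho)^N$. What remains is a finite sum of volumes of polytopes, divided by powers of $\alpha$, and the polytopes are given by rational data and $\alpha$.

We can also decide whether $P(\chi,\chi')>0$. Build a timed graph that starts with $n$ edges, each requiring a delay in $I$, which perform the second-half resets determined by $\chi$. Clocks not reset by these edges end above $B$. The graph then follows $\A$ from the location determined by $\chi$. An extra clock compares each delay with $I$, and the locations keep track of the current block. The graph stops after the first good block, in a final location iff the type is $\chi'$. Then $P(\chi,\chi')>0$ iff its threshold is below $\alpha$, which is decidable by Corollary~\ref{cor:pos}. The support of the first type is found in the same way.

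Hence we can list the reachable bottom components. The probabilities of the $\mathcal R_j$ and the distributions $\pi_j$ are then given by non-singular linear systems whose coefficients are computable with the oracle. Together with \eqref{eq:value}, this yields the required approximations. \qed

\medskip
The proof used only that $\alpha$ is rational or is not a threshold. By Theorem~\ref{thm:lower}, every positive critical number must therefore be a threshold. So Proposition~\ref{prop:thr} describes the irrational thresholds exactly.

\section{Conclusions}

The approximation result of \cite{BKKKR} fails for every strongly connected SMP with a critical endpoint, and hence for every irrational algebraic endpoint. For $\U_\alpha$, critical numbers are the only obstruction once $\alpha$ is given by an oracle. The frequencies over $\U_\alpha$ exist and take finitely many values for every $\alpha$, so only their computability is lost.

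Two questions remain open. The number of clocks in Theorem~\ref{thm:lower} depends on the endpoint, and we do not know whether one number of clocks suffices for all critical endpoints. Also, our converse concerns only $\U_\alpha$. With several irrational endpoints, we expect the answer to depend on the relations between them.

\begin{thebibliography}{99}
\bibitem{ABKMT} S.~Akshay, P.~Bouyer, S.~N.~Krishna, L.~Manasa, and A.~Trivedi. Stochastic timed games revisited. In \emph{MFCS}, 2016.
\bibitem{AD} R.~Alur and D.~Dill. A theory of timed automata. \emph{Theoret. Comput. Sci.}, 126, 1994.
\bibitem{BBBC} N.~Bertrand, P.~Bouyer, T.~Brihaye, and P.~Carlier. When are stochastic transition systems tameable? arXiv:1703.04806.
\bibitem{Boj} M.~Boja\'nczyk. Star height via games. In \emph{LICS}, 2015. arXiv:1708.03603.
\bibitem{BMS} P.~Bouyer, N.~Markey, and O.~Sankur. Robust model-checking of timed automata via pumping in channel machines. In \emph{FORMATS}, 2011.
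\bibitem{BKKKR} T.~Br\'azdil, J.~Kr\v{c}\'al, J.~K\v{r}et\'{\i}nsk\'y, A.~Ku\v{c}era, and V.~\v{R}eh\'ak. Measuring performance of continuous-time stochastic processes using timed automata. In \emph{HSCC}, 2011. arXiv:1101.4204.
\bibitem{BKKR} T.~Br\'azdil, J.~Kr\v{c}\'al, J.~K\v{r}et\'{\i}nsk\'y, and V.~\v{R}eh\'ak. Fixed-delay events in generalized semi-Markov processes revisited. In \emph{CONCUR}, 2011.
\bibitem{CHKM} T.~Chen, T.~Han, J.-P.~Katoen, and A.~Mereacre. Model checking of continuous-time Markov chains against timed automata specifications. \emph{Log. Methods Comput. Sci.}, 7(1), 2011.
\bibitem{CFO} T.~Colcombet, N.~Fijalkow, and P.~Ohlmann. Controlling a random population. In \emph{FoSSaCS}, 2020.
\bibitem{Doyen} L.~Doyen. Robust parametric reachability for timed automata. \emph{Inform. Process. Lett.}, 102, 2007.
\bibitem{DRS} B.~Durand, A.~Romashchenko, and A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78, 2012.
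\bibitem{Fu} H.~Fu. Approximating acceptance probabilities of CTMC-paths on multi-clock deterministic timed automata. arXiv:1210.4787.
\bibitem{Gacs} P.~G\'acs. Reliable computation with cellular automata. \emph{J. Comput. System Sci.}, 32, 1986.
\bibitem{GMT} H.~Gimbert, C.~Mascle, and P.~Totzke. Optimal sequential flows. arXiv:2511.13806.
\bibitem{HW} G.~H.~Hardy and E.~M.~Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, 5th edition, 1979.
\bibitem{HMP} T.~Henzinger, Z.~Manna, and A.~Pnueli. What good are digital clocks? In \emph{ICALP}, 1992.
\bibitem{Imm} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J. Comput.}, 17, 1988.
\bibitem{Lipton} R.~Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
\bibitem{Mahler} K.~Mahler. On the approximation of $\pi$. \emph{Indag. Math.}, 15, 1953.
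\bibitem{Miller} J.~S.~Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. In \emph{HSCC}, 2000.
\bibitem{Puri} A.~Puri. An undecidable problem for timed automata. \emph{Discrete Event Dyn. Syst.}, 9, 1999.
\bibitem{Sze} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Inform.}, 26, 1988.
\bibitem{Thomas} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume~3. Springer, 1997.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:arith}}\label{app:arith}

\subsection{Proof of Lemma~\ref{lem:units}}

By \eqref{eq:farey} we have $q_2u_n+q_1|v_n|=1$. With (C1), this gives $q_2<1/u_n\le(2q_1)^\kappa$. Hence $2^n<q_1+q_2\le(3q_1)^\kappa$. By symmetry, both $q_1$ and $q_2$ exceed $2^{n/\kappa}/3$. The same identity gives $|z|<1/\min\{q_1,q_2\}$, and (C1) gives $|z|\ge2^{-(n+1)\kappa}$. So $\mu=2\kappa$ works for all large $n$. \qed

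\subsection{Proof of Lemma~\ref{lem:walk}}

Each step maps $(v_n,u_n]$ into itself and adds $u_n$ modulo $u_n-v_n$. So the position after $t$ steps is the unique point of this interval that is congruent to $tu_n$.

Let $z\in\{u_{n'},v_{n'}\}$. By Lemma~\ref{lem:units}, $|z|\le2^{-4\mu n}$, and hence $v_n<z<u_n$. Write $z=iu_n+jv_n$ with $i,j\in\Z$. If $i<0$, then $h(z)>0$ forces $j>0$, and so $z<v_n$. Likewise, $j<0$ implies $z>u_n$. Hence $i,j\ge0$, and the walk is at $z$ after $i+j$ steps.

Each step increases the height by at least $1$ and at most $2^n$, while $2^{4\mu n}\le h(z)\le2^{n'}$. So the visit is unique, and $2^{7n}\le2^{(4\mu-1)n}\le i+j\le2^{n'}$.

Until this visit, every non-zero position is $k\beta-p$ with $1\le k\le2^{n'}$. It is positive iff $p/k\le p_1/q_1$, where $p_1/q_1$ is the lower fraction of level $n'$. This is a comparison of $O(n)$-bit integers. \qed

\section{Proofs of Section~\ref{sec:upper}}\label{app:thr}

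\subsection{A bound on sequential flows}

Let $G$ be a finite directed multigraph with $|G|$ vertices, an initial vertex, and a set of final vertices. Let its edges be labelled by $d\times d$ matrices over $\{0,1,\infty\}$. A non-empty path labelled $A_1,\dots,A_J$ defines a network with layers $0,\dots,J$, each a copy of $[d]=\{1,\dots,d\}$. The matrix $A_j$ gives the capacities of the arcs from layer $j-1$ to layer $j$. The \emph{value} of the path is the maximum flow from the first layer to the last, possibly infinite.

Bounds for such flows are studied in \cite{CFO,GMT}. We need the dependence on $|G|$ for fixed $d$, and we obtain it by following the game argument of \cite{Boj}.

\begin{lemma}\label{lem:flow}
For every $d$ there is $C_d\in\N$ such that, for every such $G$, the supremum of the values of paths from the initial vertex to a final one is either infinite or at most $C_d|G|$.
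\end{lemma}
\begin{proof}
For $X,X'\subseteq[d]$, let the \emph{cost} of $(X,X')$ under $A$ be $\sum_{i\in X,\,j\notin X'}A(i,j)$. By the max-flow min-cut theorem, the value of a path is the least total cost of a sequence $[d]=X_0,X_1,\dots,X_J=\emptyset$. Suppose that the supremum $V$ is finite.

Two players, Path and Cut, move between positions $(v,\mathcal X)$, where $v$ is a vertex and $\mathcal X\subseteq2^{[d]}$. They start at the initial vertex with $\mathcal X=\{[d]\}$. Path picks an edge from $v$ to some $v'$. Cut picks a set of pairs $(X,X')$ of finite cost under its label, with $X\in\mathcal X$. The second components form the new set $\mathcal X'$, which must contain $\emptyset$ if $v'$ is final. A player who cannot move loses. A \emph{thread} is a sequence $X_0,X_1,\dots$ whose $j$-th pair was picked in round $j$. Cut wins an infinite play if no thread has infinitely many pairs of positive cost.

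Cut has a winning strategy. She keeps those sets that can be reached along the edges played so far at total cost at most $V$, and she picks the last pairs of all cheapest sequences that reach them. Her moves are legal by the definition of $V$. By induction, every finite thread is a cheapest sequence, so its cost is at most $V$.

The winning condition is an $\omega$-regular property of the sequence of picked sets, with the pairs of positive cost marked. It depends only on $d$. Fix a deterministic parity automaton for it, with $M_d$ states. By positional determinacy of parity games \cite{Thomas}, Cut has a winning strategy that depends only on the position, the state of this automaton, and the edge just picked.

Play this strategy against a path to a final vertex. Tracing back from $\emptyset$ gives a thread from $[d]$ to $\emptyset$. Suppose it has more than $|G|\cdot2^{2^d}M_d2^d$ pairs of positive cost. Then two of them are followed by the same position, automaton state, and set of the thread. Path could repeat the edges between them forever and win, which is impossible. Each pair of the thread costs at most $d^2$, so $C_d=d^22^{2^d}M_d2^d$ works.
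\end{proof}

\subsection{Proof of Proposition~\ref{prop:thr}}

Let the threshold $\theta$ be finite and irrational. Rescaling time multiplies $\theta$ by a rational, so we may assume that all constants are integers. Let $B$ be the largest constant and $c$ the number of clocks. Implied constants below depend only on the timed graph.

\subsubsection*{Condition (C2)}

If $p\le0$, then $\theta<p/q$ is false. Otherwise, multiply all constants by $q$, make the guards strict, and confine all delays to $(0,p)$ by an extra clock. Then $\theta<p/q$ iff a final location is reachable. A region is described by a number of bits linear in the length of $(p,q)$. So a path in the region graph can be guessed in linear space.

\subsubsection*{Condition (C1) for fractions above $\theta$}

Let $\theta<p/q\le\theta+1$. The region graph just described has $N\le(2q)^{O(1)}$ vertices. So there is a path $w$ with $J\le N$ edges such that $Z_w$ contains a vector with all delays below $p/q$.

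In terms of the time stamps $\tau_0,\dots,\tau_J$, this is a system of strict difference constraints. Such a system is solvable iff all simple cycles of its constraint graph have positive weight. All weights are multiples of $1/q$. Hence the system remains solvable when each of the $J$ constraints $\tau_j-\tau_{j-1}<p/q$ is tightened by $1/(2qN)$. It follows that $p-q\theta\ge1/(2N)$.

\subsubsection*{Condition (C1) for fractions below $\theta$}

Let $0\le p<q\theta$. By the region construction, the paths $w$ with $Z_w\ne\emptyset$ are recognized by a finite automaton $\mathcal B$, which does not depend on $p$ or $q$. For these paths, the closure of $Z_w$ is the convex set defined by the corresponding non-strict inequalities. From now on we scale time by $q$, so the threshold becomes $q\theta$.

Consider valuations in $\{0,\dots,qB+1\}^c$. An integer delay $t\ge0$ \emph{leads} from $\nu$ to $\nu'$ along an edge if $\nu+t$ satisfies the non-strict version of its guard, and $\nu'$ arises from $\nu+t$ by its resets and by truncation at $qB+1$. Give $(\nu,\nu')$ capacity $\infty$ if some $t\le p$ leads from $\nu$ to $\nu'$. Otherwise give it capacity $1$ if $t=p+1$ does, and capacity $0$ if not.

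Put $d=c+2$. The vertices of $G$ consist of a state of $\mathcal B$ and a $d$-tuple of such valuations. For every transition of $\mathcal B$ and every two tuples, $G$ has an edge labelled by the matrix of capacities between them. The initial vertex consists of the initial state of $\mathcal B$ and zero valuations. A vertex is final if its state is accepting. Thus $|G|\le(2q)^{O(1)}$. We claim that
\begin{equation}\label{eq:below}
q\theta-p\ \ge\ \delta:=\frac1{C_d|G|+1}.
\end{equation}

Suppose not. Then some $Z_w$ contains a vector with all delays below $p+\delta$. Let $0=\tau_0,\dots,\tau_J$ be its time stamps. For $\zeta\in[0,1)$, the rounded stamps $\lfloor\tau_j+\zeta\rfloor$ satisfy the non-strict guards of $w$, because rounding preserves non-strict difference constraints with integer bounds. Each rounded delay is at most $p+1$. For a fixed $j$, the $j$-th rounded delay equals $p+1$ only on a set of $\zeta$ of measure less than $\delta$.

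The rounded valuation after edge $j$ depends on at most $c+1$ rounded stamps. Each of them changes at most once as $\zeta$ ranges over $[0,1)$. So this valuation takes at most $d$ values. Listing their truncations, with repetitions if necessary, gives a path of $G$ to a final vertex. Each $\zeta$ traces a route through its network along arcs of positive capacity. Weight these routes by $1/\delta$ times the Lebesgue measure. An arc of capacity $1$ is used only with delay $p+1$, so this is a feasible flow. Its value is $1/\delta>C_d|G|$.

By Lemma~\ref{lem:flow}, for every $N\in\N$ some path of $G$ to a final vertex has value at least $N$. Let $w'$ be the underlying path of the timed graph. It is accepted by $\mathcal B$, so $Z_{w'}\neq\emptyset$. An integral flow of value $N$ splits into $N$ routes, and each route gives an integer delay vector in the closure of $Z_{w'}$. In each coordinate, at most $d^2$ of these vectors have the entry $p+1$, and the other entries are at most $p$.

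By convexity, the average of these vectors lies in the closure of $Z_{w'}$. All its entries are at most $p+d^2/N$. As $N$ is arbitrary, $q\theta\le p$. This contradiction proves \eqref{eq:below}.

Finally, $|q\theta-p|\ge1$ when $p<0$ or $p/q>\theta+1$. So $|q\theta-p|\ge(2q)^{-O(1)}$ in all cases, and $\theta$ is critical. \qed

\end{document}
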